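# A CONDITIONAL LIMIT ON IMPROVING A POSITIVE BREAKDOWN POINT OF ℓ₁-REGRESSION IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed design with $n$ observations and $p$ parameters, the number of outliers in the dependent variable that ℓ₁-regression tolerates is the $s$-stability of Giloni and Padberg. We ask what a polynomial-time estimator can guarantee on the designs at which ℓ₁-regression already tolerates a fixed fraction $\delta>0$ of outliers. Assuming the randomized exponential time hypothesis, we prove for $\delta\le 1/500$ that no regression and scale equivariant polynomial-time estimator guarantees the breakdown point $\delta+21\delta^{3/2}$. This holds even for designs in general position with an intercept and $p\le n^{1/3}$, where the breakdown point of least trimmed squares tends to $1/2$. In this worst-case sense ℓ₁-regression is optimal up to a factor that tends to 1 as $\delta\to0$. The main step is an unconditional bound on the $s$-stability of designs obtained by randomly pooling the coordinates of certain invariant subspaces.

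**Key words.** ℓ₁-regression, breakdown point, $s$-stability, computational complexity, null space property

**AMS subject classifications.** 62F35, 62J05, 68Q17, 90C05

## 1. Introduction

This paper concerns regression with a fixed design matrix $\mathbf X$ and outliers in the dependent variable $\mathbf y$. Following He et al. [14] and Mizera and Müller [21], Giloni and Padberg [11] show that the breakdown point of ℓ₁-regression is $(s+1)/n$, where $s$ is the $s$-stability of $\mathbf X$. This value can be far below what high-breakdown estimators achieve at the same design, but those estimators are hard to compute [3]. It is natural to look for a polynomial-time estimator that always tolerates, say, ten percent more outliers than ℓ₁-regression when the design permits it.

We show that, under the randomized exponential time hypothesis, no equivariant estimator does so. This remains true if the estimator is required to work only at designs in general position where ℓ₁-regression tolerates a small but fixed *fraction* of outliers. Section 2 constructs designs whose $s$-stability is linear in $n$. Section 3 embeds satisfiability in them and discusses earlier work.

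**1.1. ℓ₁-regression and equivariant estimators.** Let $\mathbf X$ be an $n\times p$ matrix of rank $p$ with rows $\mathbf x^i$, $i\in N=\{1,\dots,n\}$. It is in *general position* if any $p$ rows are linearly independent. It has an *intercept* if its first column is the vector $\mathbf e_n$ of ones. The conditional breakdown point $\alpha(\tau,\mathbf y|\mathbf X)$ of an estimator $\tau$ is the smallest fraction of entries of $\mathbf y$ whose replacement can make $\tau(\mathbf X,\mathbf y)$ arbitrarily large.

The ℓ₁-regression estimator minimizes $\|\mathbf y-\mathbf X\boldsymbol\beta\|_1$. By [11, Theorem 3 and section 2.3], $\alpha(\ell_1,\mathbf y|\mathbf X)=(s+1)/n$, where the $s$-stability $s$ is the largest integer such that

$$\sum_{i\in S}|\mathbf x^i\boldsymbol\xi|<\frac12\sum_{i\in N}|\mathbf x^i\boldsymbol\xi|\qquad\text{for all }\boldsymbol\xi\ne\mathbf 0\text{ and all }S\subseteq N,\ |S|\le s. \tag{1}$$

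In general position the $q$-strength, the other robustness measure of [11], equals $s$ or $s+1$ [11, Proposition 5].

Estimators are taken to map rational data to rational vectors, and running time is measured in the binary length $L$ of the data. We call $\tau$ *equivariant* if

$$\tau(\mathbf X,c\mathbf y+\mathbf X\boldsymbol\beta)=c\,\tau(\mathbf X,\mathbf y)+\boldsymbol\beta\qquad\text{for all }c>0\text{ and all }\boldsymbol\beta .$$

ℓ₁-regression is equivariant and runs in polynomial time if ties are broken by taking the lexicographically smallest optimal residual vector. We use equivariance only through the standard exact fit property; cf. [25].

LEMMA 1. *If $\tau$ is equivariant and $\mathbf g$ has fewer than $n\,\alpha(\tau,\mathbf 0|\mathbf X)$ nonzero entries, then $\tau(\mathbf X,\mathbf X\boldsymbol\beta+\mathbf g)=\boldsymbol\beta$.*

*Proof.* The vector $\tau(\mathbf X,c\mathbf g)=c\,\tau(\mathbf X,\mathbf g)$ stays bounded as $c\to\infty$. Hence $\tau(\mathbf X,\mathbf g)=\mathbf 0$. □

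**1.2. The lower bound.** Let $\mathcal D(\delta)$ be the class of rational designs in general position that have an intercept and satisfy

$$p\le n^{1/3},\qquad \alpha(\ell_1,\mathbf y|\mathbf X)>\delta .$$

At every such design, least trimmed squares with suitable coverage has breakdown point at least $(\lfloor (n-p)/2\rfloor+1)/n=\frac12-o(1)$; see [25, Chapter 3].

The *randomized exponential time hypothesis* (rETH; cf. [15]) asserts that no randomized algorithm decides 3-SAT on $k$ variables in time $2^{o(k)}$.

THEOREM 1. *Let $0<\delta\le1/500$. Let $\tau$ be an equivariant estimator such that*

$$\alpha(\tau,\mathbf 0|\mathbf X)\ge\delta+21\delta^{3/2}$$

*for all $\mathbf X\in\mathcal D(\delta)$ with $n$ sufficiently large.*

(i) *If $\tau$ runs in polynomial time, then 3-SAT on $k$ variables has a randomized algorithm with running time $2^{O(\sqrt k\log k)}$.*

(ii) *If $\tau$ runs in time $L^{o(\log L/(\log\log L)^2)}$, then rETH fails.*

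Let $\alpha_{\rm P}(\delta)$ be the supremum of the breakdown points that an equivariant polynomial-time estimator can guarantee for all $\mathbf y$ and all $\mathbf X\in\mathcal D(\delta)$ with $n$ sufficiently large. Since ℓ₁-regression guarantees $\delta$, we obtain the following.

COROLLARY 1. *Under rETH, $\delta\le\alpha_{\rm P}(\delta)\le\delta+21\delta^{3/2}$ for $0<\delta\le 1/500$. In particular, $\alpha_{\rm P}(\delta)/\delta\to1$ as $\delta\to0$.*

## 2. The $s$-stability of pooled designs

No complexity hypothesis is used in this section.

**2.1. Flat matrices.** Let $0<\eta\le1$. We call a real symmetric matrix $\mathbf K$ *$(m,\eta)$-flat* if its spectral norm is at most 1 and its entries lie in $[-\eta/m,\,1/m]$. The Kronecker power $\mathbf K^{\otimes j}$ is then $(m^j,\eta)$-flat.

*Example* 1. Let $Q$ be a prime, $\Gamma=\mathbb F_Q^r\times\mathbb F_Q^r$, $m_0=Q^r$, and $\eta=1/(Q-1)$. For $z=(a,b)$ and $z'=(a',b')$ in $\Gamma$, put $[z,z']=a\cdot b'-a'\cdot b$ and

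$$K_0(z,z')=\begin{cases}1/m_0&\text{if }[z,z']=0,\\-\eta/m_0&\text{otherwise.}\end{cases}$$

The matrix $\mathbf K_0$ is the average over $c=1,\dots,Q-1$ of the unitary matrices with entries $m_0^{-1}\exp(2\pi \mathrm i\,c[z,z']/Q)$. Hence it is $(m_0,\eta)$-flat.

If $M$ is a symmetric $r\times r$ matrix over $\mathbb F_Q$, its graph $\{(a,Ma)\}$ has $m_0$ elements and is its own orthogonal complement for $[\cdot,\cdot]$. By orthogonality of characters, each of the unitary matrices fixes the indicator vector $\boldsymbol\chi^M$ of this graph. Thus $\mathbf K_0\boldsymbol\chi^M=\boldsymbol\chi^M$. □

The next lemma uses the argument behind the uncertainty principle of Donoho and Stark [8].

LEMMA 2. *Let $\mathbf K$ be $(m,\eta)$-flat. If $d$ linearly independent vectors fixed by $\mathbf K$ all vanish outside a set $T$, then $|T|\ge m\sqrt d$.*

*Proof.* The principal submatrix of $\mathbf K$ on $T$ has the eigenvalue 1 with multiplicity at least $d$. The sum of the squares of its entries is therefore at least $d$. This sum is at most $|T|^2/m^2$. □

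**2.2. Random pools.** Let $\Omega$ be a finite set and let $\nu_j$, $j\in\Omega$, be independent Poisson variables with mean $\rho$. We view $\boldsymbol\nu$ as a pool that contains $\nu_j$ copies of coordinate $j$. Each pool will supply one row of the design.

If $\rho=\lambda/m$, a given set of $m$ coordinates meets the pool with probability $1-e^{-\lambda}$, however large $\Omega$ is. Pooling thus turns a vanishing fraction of outliers into a constant fraction. The difficulty is that small entries of opposite signs cancel within a pool, so inequalities such as (1) need not survive. We show that they do survive for vectors that have sum zero and are fixed by a flat matrix.

For $\mathbf f,\mathbf g\in\mathbb R^\Omega$ write

$$\langle\mathbf f,\mathbf g\rangle=\rho\sum_jf_jg_j,\qquad|\mathbf f|_2=\langle\mathbf f,\mathbf f\rangle^{1/2},\qquad|\mathbf f|_1=\rho\sum_j|f_j|,\qquad I(\mathbf f)=\sum_j(\nu_j-\rho)f_j .$$

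Then $\mathbb E I(\mathbf f)=0$ and $\mathbb E\,I(\mathbf f)I(\mathbf g)=\langle\mathbf f,\mathbf g\rangle$. For a Poisson variable $\nu$ with mean $\rho$ one has $\mathbb E\,\nu H(\nu)=\rho\,\mathbb EH(\nu+1)$; see [7]. Hence for every Lipschitz function $\psi$,

$$\mathbb E\big[\psi(I(\mathbf g))\,I(\mathbf v)\big]=\rho\sum_jv_j\,\mathbb E\big[\psi(I(\mathbf g)+g_j)-\psi(I(\mathbf g))\big]. \tag{2}$$

Let $\operatorname{osc}\mathbf g$ be the length of the smallest interval that contains 0 and all $g_j$. Up to constant factors, the next lemma is an inequality of the type proved by Johnson and Schechtman [16]. We need the coefficient of $\operatorname{osc}\mathbf g$ to be exactly 1.

LEMMA 3. *For all $\mathbf g,\mathbf v\in\mathbb R^\Omega$,*

$$\langle\mathbf g,\mathbf v\rangle\le\Big(\operatorname{osc}\mathbf g+\tfrac{11}2|\mathbf g|_2\Big)\cdot\tfrac12\mathbb E|I(\mathbf v)| .$$

*Proof.* Put $\mu=\frac12\mathbb E|I(\mathbf v)|$, $G=I(\mathbf g)$, and $\gamma=|\mathbf g|_2$. We may assume $\gamma>0$. Let $[a,b]$ be the interval that defines $\operatorname{osc}\mathbf g$, and let $J=[a-2\gamma,\,b+2\gamma]$. Write $x=c(x)+\psi(x)$, where $c(x)$ is the point of $J$ nearest to $x$.

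Since $I(\mathbf v)$ has mean zero, we may subtract the midpoint of $J$ from $c(G)$ to obtain

$$\mathbb E[c(G)I(\mathbf v)]\le(\operatorname{osc}\mathbf g+4\gamma)\mu .$$

The derivative of $\psi$ is 0 inside $J$ and 1 outside $J$. So (2) gives $\mathbb E[\psi(G)I(\mathbf v)]=\langle\mathbf g',\mathbf v\rangle$, where

$$g'_j=\int_0^{g_j}\mathbb P(G+x\notin J)\,dx .$$

For $x\in[a,b]$ the integrand is at most $\mathbb P(|G|>2\gamma)\le\frac14$. Hence $|\mathbf g'|_2\le\gamma/4$. Moreover,

$$\operatorname{osc}\mathbf g'\le\int_a^b\mathbb P(G+x\notin J)\,dx\le\mathbb E(|G|-2\gamma)_+\le\frac{\mathbb EG^2}{8\gamma}=\frac\gamma8 .$$

We have shown that $\langle\mathbf g,\mathbf v\rangle\le(\operatorname{osc}\mathbf g+4\gamma)\mu+\langle\mathbf g',\mathbf v\rangle$. Apply the same step to $\mathbf g'$ and continue. The remainders tend to zero, and therefore

$$\langle\mathbf g,\mathbf v\rangle\le\Big(\operatorname{osc}\mathbf g+\big(4+\tfrac18\big)\gamma\sum_{i\ge0}4^{-i}\Big)\mu=\Big(\operatorname{osc}\mathbf g+\tfrac{11}2\gamma\Big)\mu.\qquad\square$$

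In the next lemma, the variable $\varphi$ plays the role of the signed set $(U,L)$ of contaminated observations in [11].

LEMMA 4. *Let $\varphi$ be a random variable, on the same probability space as $\boldsymbol\nu$, with $|\varphi|\le1$ and $\mathbb E|\varphi|\le\delta$. There are $\mathbf f',\mathbf f''\in\mathbb R^\Omega$ such that $\mathbb E[\varphi I(\mathbf v)]=\langle\mathbf f'+\mathbf f'',\mathbf v\rangle$ for all $\mathbf v$, and*

$$|\mathbf f'|_1\le\delta,\qquad\max_j|f''_j|\le\delta+\sqrt{2\delta},\qquad|\mathbf f'|_2+|\mathbf f''|_2\le\sqrt{2\delta}.$$

*Proof.* Put $f_j=\mathbb E[\varphi(\nu_j-\rho)]/\rho$, so that $\mathbb E[\varphi I(\mathbf v)]=\langle\mathbf f,\mathbf v\rangle$. Taking $\mathbf v=\mathbf f$ and using the Cauchy–Schwarz inequality gives $|\mathbf f|_2\le\sqrt\delta$.

Let $\kappa=\delta+\sqrt{2\delta}$, let $f''_j$ be the point of $[-\kappa,\kappa]$ nearest to $f_j$, and let $\mathbf f'=\mathbf f-\mathbf f''$. Since $f'_jf''_j\ge0$, we have $|\mathbf f'|_2^2+|\mathbf f''|_2^2\le\delta$. The last two bounds follow.

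For the first bound, note that numbers $x_i\in[0,1]$ satisfy $\sum_ix_i\le1+\sum_{i<i'}x_ix_{i'}$. By multilinearity it suffices to check this for $x_i\in\{0,1\}$, where it is clear. Let $\mathbf w\in[-1,1]^\Omega$ and apply the inequality to the list that contains $\nu_j$ copies of $|w_j|$ for each $j$. The sum over pairs has expectation $\frac12|\mathbf w|_1^2$. Hence

$$\langle\mathbf f,\mathbf w\rangle\le\mathbb E\Big[|\varphi|\sum_j\nu_j|w_j|\Big]+\delta|\mathbf w|_1\le\delta+\tfrac12|\mathbf w|_1^2+\delta|\mathbf w|_1. \tag{3}$$

Now take $w_j=\operatorname{sign}f_j$ if $|f_j|>\kappa$ and $w_j=0$ otherwise. Suppose that $|\mathbf w|_1>\sqrt{2\delta}$, and scale $\mathbf w$ down until equality holds. The left side of (3) then exceeds $\kappa\sqrt{2\delta}$, while the right side equals $\kappa\sqrt{2\delta}$. This contradiction shows that $|\mathbf w|_1\le\sqrt{2\delta}$. By (3),

$$|\mathbf f'|_1=\langle\mathbf f,\mathbf w\rangle-\kappa|\mathbf w|_1\le\delta+|\mathbf w|_1\big(\tfrac12|\mathbf w|_1-\sqrt{2\delta}\big)\le\delta.\qquad\square$$

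PROPOSITION 1. *Let $\mathbf K$ be $(m,\eta)$-flat and $\rho=\lambda/m$. Suppose that $\mathbf K\mathbf v=\mathbf v$ and $\sum_jv_j=0$. Let $Y=c+\sigma\sum_j\nu_jv_j$, where $c\in\mathbb R$ and $\sigma$ is a uniform random sign independent of $\boldsymbol\nu$. If $|\varphi|\le1$ and $\mathbb E|\varphi|\le\delta$, then*

$$\mathbb E[\varphi Y]\le\frac\theta2\,\mathbb E|Y|,\qquad\text{where}\quad\theta=(1+\eta)\frac\delta\lambda+4\delta+\frac{15}2\sqrt{2\delta}. \tag{4}$$

*Proof.* Since $\mathbf v$ has sum zero, $Y=c+\sigma I(\mathbf v)$. Averaging over $\sigma$ shows that

$$\mathbb E|Y|\ge\max\{|c|,\ \mathbb E|I(\mathbf v)|\}. \tag{5}$$

Apply Lemma 4 to $\sigma\varphi$ and put $\mathbf g=\mathbf K\mathbf f'+\mathbf f''$. As $\mathbf K$ is symmetric and fixes $\mathbf v$, we have $\mathbb E[\sigma\varphi I(\mathbf v)]=\langle\mathbf g,\mathbf v\rangle$. As $\mathbf K$ has norm at most 1, we have $|\mathbf g|_2\le\sqrt{2\delta}$.

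Let $a_+$ and $a_-$ be the $|\cdot|_1$-norms of the positive and negative parts of $\mathbf f'$. By flatness, every entry of $\mathbf K\mathbf f'$ lies between $-(a_-+\eta a_+)/\lambda$ and $(a_++\eta a_-)/\lambda$. Since $a_++a_-\le\delta$,

$$\operatorname{osc}\mathbf g\le(1+\eta)\delta/\lambda+2\delta+2\sqrt{2\delta}.$$

Lemma 3 now gives $\langle\mathbf g,\mathbf v\rangle\le\frac12(\theta-2\delta)\,\mathbb E|I(\mathbf v)|$. Adding $c\,\mathbb E\varphi\le\delta|c|$ and using (5) proves (4). □

*Example* 1 (continued). Take $m=m_0$, $c=0$, and $\mathbf v=\boldsymbol\chi^M-\boldsymbol\chi^{M'}$ with $M\ne M'$. The event $I(\mathbf v)>0$ has probability less than $\lambda$ and carries exactly half of $\mathbb E|Y|$. So no bound of the form (4) with $\theta<1$ holds for $\delta\ge\lambda$. For small $\lambda$ and $\eta$, Proposition 1 gives such a bound with $\delta/\lambda$ close to 1. □

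**2.3. Finite designs.** Let $|\Omega|=m^2$, $n=m^6$, and $\rho=\lambda/m$. The *pooling matrix* is the random $n\times m^2$ matrix $\mathbf A$ with entries

$$A_{ij}=\sigma_i\,\nu_{ij}\,(1+\varepsilon_{ij}).$$

Here the $\sigma_i$ are uniform signs, the $\nu_{ij}$ are Poisson with mean $\rho$, and the $\varepsilon_{ij}$ are uniform on $4^n$ equally spaced points of $[0,m^{-3}]$. All these variables are independent. The $\varepsilon_{ij}$ serve only to secure general position.

THEOREM 2. *Fix $\delta>0$, $0<\lambda\le\frac12$, and $0<\eta\le1$ with $\theta<1$ in* (4). *Let $\mathbf K$ be an $(m,\eta)$-flat matrix on $\Omega$. Let the columns of a rational matrix $\mathbf B$ be a basis of a space $V$ of vectors that have sum zero and are fixed by $\mathbf K$. Suppose that every nonzero vector of $V$ has at least $(3m/\lambda)\ln n$ nonzero entries. Then*

$$\mathbf X=(\mathbf e_n,\mathbf A\mathbf B)\in\mathcal D(\delta)$$

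*with probability $1-o(1)$ as $m\to\infty$, uniformly in $\mathbf K$ and $\mathbf B$.*

*Proof.* Let $d=\dim V$. Then $p=d+1\le m^2=n^{1/3}$.

*Stability.* For $\boldsymbol\xi=(c,\boldsymbol\xi')\ne\mathbf 0$ put $\mathbf v=\mathbf B\boldsymbol\xi'$ and $Y_i=c+\sigma_i\sum_j\nu_{ij}v_j$. The $Y_i$ are independent copies of the variable $Y$ of Proposition 1. By Jensen's inequality, for every $j$,

$$\mathbb E|I(\mathbf v)|\ge|v_j|\,\mathbb E|\nu_j-\rho|=2\rho e^{-\rho}|v_j|\ge\rho|v_j| .$$

By (5) we may therefore normalize $\boldsymbol\xi$ so that $\mathbb E|Y|=1$. Then $|c|\le1$ and $\max_j|v_j|\le1/\rho$.

Choose $h\ge0$ with $\mathbb P(|Y|>h)\le\delta\le\mathbb P(|Y|\ge h)$. Let $\varphi_0$ equal 1 if $|Y|>h$, equal 0 if $|Y|<h$, and take a value in $[0,1]$ on $|Y|=h$ that makes $\mathbb E\varphi_0=\delta$. Proposition 1 with $\varphi=\varphi_0\operatorname{sign}Y$ gives

$$\delta h+\mathbb E(|Y|-h)_+=\mathbb E[\varphi Y]\le\theta/2. \tag{6}$$

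In particular, $h\le1/\delta$.

We use the following consequence of symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12]. For independent copies $\mathbf Z_i$ of a random vector $\mathbf Z$,

$$\mathbb E\sup_{\|\mathbf u\|_2\le R}\Big|\frac1n\sum_{i=1}^n(\mathbf u\cdot\mathbf Z_i)_+-\mathbb E(\mathbf u\cdot\mathbf Z)_+\Big|\le4R\Big(\frac{\mathbb E\|\mathbf Z\|_2^2}{n}\Big)^{1/2}.$$

Take $\mathbf Z=(1,\sigma\boldsymbol\nu,-1)$, so that $\mathbb E\|\mathbf Z\|_2^2=O(m)$. The vectors $\mathbf u=(c,\mathbf v,h)$ and $(-c,-\mathbf v,h)$ have Euclidean norm $O(m^2)$. The right side is thus $O(m^{-1/2})$.

Now $(|Y|-h)_+=(Y-h)_++(-Y-h)_+$, and the same identity with 0 in place of $h$ expresses $|Y|$. By Markov's inequality and (6), the following holds with probability $1-o(1)$, simultaneously for all normalized $\boldsymbol\xi$ and all $|S|\le\delta n$:

$$\frac1n\sum_{i\in S}|Y_i|\le\delta h+\frac1n\sum_{i\in N}(|Y_i|-h)_+\le\frac\theta2+o(1),\qquad\frac1n\sum_{i\in N}|Y_i|\ge1-o(1).$$

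Furthermore,

$$\frac1n\sum_{i\in N}|\mathbf x^i\boldsymbol\xi-Y_i|\le\frac1{n\rho m^3}\sum_{i,j}\nu_{ij}.$$

The right side does not depend on $\boldsymbol\xi$ and has expectation $1/m$. Since $\theta<1$, inequality (1) holds for all $|S|\le\delta n$ with probability $1-o(1)$. In that case $s\ge\lfloor\delta n\rfloor$, and so $(s+1)/n>\delta$.

*General position.* This is trivial if $d=0$, so let $d\ge1$. Let $\mathbf b^j$ be the rows of $\mathbf B$, and let $R_i=\{\mathbf b^j:\nu_{ij}>0\}$. A proper subspace $H$ of $\mathbb R^d$ is orthogonal to some $\boldsymbol\xi'\neq\mathbf 0$. The hypothesis on $V$, applied to $\mathbf B\boldsymbol\xi'$, shows that $\mathbf b^j\notin H$ for at least $(3/\rho)\ln n$ indices $j$. Hence $\mathbb P(R_i\subseteq H)\le n^{-3}$.

Suppose that some $\ell\le d$ of the sets $R_i$ together have rank less than $\ell$. Then they lie in a proper subspace spanned by at most $\ell-1$ of the $\mathbf b^j$. There are at most $n^\ell$ choices of the sets and at most $n^\ell$ choices of the subspace. The probability of this event is therefore at most $\sum_{\ell\ge1}n^{2\ell}n^{-3\ell}=o(1)$.

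Fix the $\nu_{ij}$ outside this event, and fix the $\sigma_i$. Rado's theorem [24] says that finitely many sets of vectors have linearly independent representatives if any $\ell$ of them together have rank at least $\ell$. So any $d$ of the $R_i$ have such representatives. Consequently each $d\times d$ minor of $\mathbf A\mathbf B$ is a nonzero polynomial in the variables $A_{ij}$ with $\nu_{ij}>0$. Each of its monomials contains exactly one variable from each of its rows.

Expand a $p\times p$ minor of $\mathbf X$ along the first column. The terms use different sets of rows and so share no monomial. The minor is therefore a nonzero polynomial of degree $d$. The variables are independent and uniform on sets of size $4^n$, so by the Schwartz–Zippel lemma [26] it vanishes with probability at most $d\,4^{-n}$. There are at most $2^n$ such minors. □

## 3. Designs at which estimation is hard

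To apply Theorem 2 we need a subspace without sparse vectors that has a sparse vector, encoding a satisfying assignment, in one of its cosets.

**3.1. A rank bound.** Let $P_j$ be the space of real polynomials of degree at most $j$ in finitely many variables $\chi_z$. A *system* is a set $\mathcal S\subseteq P_3$ that contains all $\chi_z^2-\chi_z$. Its *solutions* are the common zeros of its members.

A linear functional $\Lambda$ on $P_{2t}$ *respects* $\mathcal S$ if $\Lambda(gf)=0$ whenever $g\in\mathcal S$ and $\deg(gf)\le2t$. The *rank* of $\Lambda$ is the rank of the bilinear form $(f,f')\mapsto\Lambda(ff')$ on $P_t$. For $a\in P_1$, let $a\Lambda$ be the functional $f\mapsto\Lambda(af)$ on $P_{2t-2}$. It respects $\mathcal S$ if $\Lambda$ does.

Low rank of such forms is known to force the existence of solutions; see [19, 12]. We give a short proof of the version that we need.

LEMMA 5. *Let $\Lambda\ne0$ be a functional on $P_{2t}$, $t\ge1$, that respects $\mathcal S$.*

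(i) *If $\mathcal S$ has no solution, then $\Lambda$ has rank at least $2^{t-1}$.*

(ii) *If $\mathcal S$ has exactly one solution, $\Lambda(1)=0$, and $t\ge2$, then $\Lambda$ has rank at least $2^{t-2}$.*

*Proof.* We begin with two observations.

(a) Let $\mathbf a$ be a 0–1 vector with $(\chi_z-a_z)\Lambda=0$ for all $z$. Then $\Lambda(f)=f(\mathbf a)\Lambda(1)$ on $P_{2t-1}$, by induction on the degree of a monomial.

(b) If $\Lambda$ vanishes on $P_{2t-1}$, its rank is at least $\binom{2t}t\ge2^t$. Indeed, $\Lambda$ then vanishes on every monomial that is divisible by a square. Hence $\Lambda(\chi^D)\ne0$ for the product $\chi^D$ of some set $D$ of $2t$ distinct variables. For $t$-subsets $J,J'$ of $D$, the number $\Lambda(\chi^J\chi^{D\setminus J'})$ is nonzero exactly when $J=J'$.

We prove (i) by induction on $t$. The case $t=1$ holds because $\Lambda\ne0$. Let $t\ge2$, and suppose first that $\chi_z\Lambda$ and $(1-\chi_z)\Lambda$ are both nonzero for some $z$. Since $\Lambda$ respects $\chi_z^2-\chi_z$, the spaces $\chi_zP_{t-1}$ and $(1-\chi_z)P_{t-1}$ are orthogonal for the bilinear form. Its restrictions to them are the forms of $\chi_z\Lambda$ and $(1-\chi_z)\Lambda$. By induction, the rank of $\Lambda$ is at least $2\cdot2^{t-2}$.

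If there is no such $z$, then (a) applies to some $\mathbf a$. Choose $g\in\mathcal S$ with $g(\mathbf a)\ne0$. As $\deg g\le2t-1$, we get $0=\Lambda(g)=g(\mathbf a)\Lambda(1)$. Thus $\Lambda(1)=0$, and (a) and (b) finish the proof of (i).

For (ii), let $\mathbf a$ be the solution. If $(\chi_z-a_z)\Lambda=0$ for all $z$, use (a) and (b). Otherwise let $\Lambda'=(\chi_z-a_z)\Lambda\ne0$. Because $(\chi_z-a_z)(\chi_z+a_z-1)=\chi_z^2-\chi_z$, the functional $\Lambda'$ respects $\mathcal S\cup\{\chi_z+a_z-1\}$. This system has no solution, so $\Lambda'$ has rank at least $2^{t-2}$ by (i). Finally, $\Lambda'(ff')=\Lambda\big(((\chi_z-a_z)f)f'\big)$, so the rank of $\Lambda$ is at least that of $\Lambda'$. □

**3.2. Encoding a formula.** An *instance* consists of a 3-CNF formula in $k$ Boolean variables $u_1,\dots,u_k$, without repeated clauses, and one equation $\sum_i\omega_iu_i=\omega_0$ with integer coefficients in $[0,2k^2]$. Fix a prime $Q$, use the notation of Example 1, and put

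$$r=\lceil\sqrt{2k}\,\rceil,\qquad t=2+\lceil2\log_2k\rceil,\qquad\Omega=\Gamma^{2t},\qquad m=m_0^{2t},\qquad\mathbf K=\mathbf K_0^{\otimes2t}.$$

Then $|\Omega|=m^2$, the matrix $\mathbf K$ is $(m,\eta)$-flat, and $\log m=\Theta(\sqrt k\log k)$.

PROPOSITION 2. *From an instance one can compute, in time $m^{O(1)}$, a rational basis of a space $W\subseteq\mathbb R^\Omega$ of vectors fixed by $\mathbf K$. If the instance has exactly one solution, then the following hold.*

(i) *$W$ contains a 0–1 vector $\mathbf w^*$ with exactly $m$ ones, from which the solution can be read off.*

(ii) *Every nonzero vector of $W$ with sum zero has at least $km$ nonzero entries.*

*Proof.* Introduce a variable $\chi_z$ for each $z\in\Gamma$ and impose

$$\chi_z^2=\chi_z,\qquad\sum_b\chi_{(a,b)}=1\ \text{ for all }a,\qquad\chi_z\chi_{z'}=0\ \text{ if }[z,z']\ne0,\qquad\mathbf K_0\boldsymbol\chi=\boldsymbol\chi. \tag{7}$$

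A solution of (7) is the indicator of the graph of a map $a\mapsto b(a)$ with $a'\cdot b(a)=a\cdot b(a')$. Taking for $a'$ the unit vectors $a^1,\dots,a^r$ shows that $b(a)=Ma$ for a symmetric matrix $M$. Conversely, every $\boldsymbol\chi^M$ with $M$ symmetric solves (7), by Example 1.

Add the equations $\chi_{(a^j,b)}=0$ for all $j$ and all $b\notin\{0,1\}^r$. They say that $M$ is a 0–1 matrix. The entry $M_{ij}$ is then the value of the real linear form $\sum_{b:\,b_i=1}\chi_{(a^j,b)}$. There are at least $k$ positions with $i\le j$. Identify $k$ of the corresponding forms with $u_1,\dots,u_k$ and set the other ones equal to zero. Finally, add $\sum_i\omega_iu_i=\omega_0$ and, for each clause, the equation saying that the product of its negated literals is zero. The solutions of the resulting system $\mathcal S$ correspond bijectively to those of the instance.

For a functional $\Lambda$ on $P_{2t}$ that respects $\mathcal S$, define

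$$w_\Lambda(z_1,\dots,z_{2t})=\Lambda(\chi_{z_1}\cdots\chi_{z_{2t}}).$$

Let $W$ be the space of all these vectors. The conditions on $\Lambda$ are $m^{O(1)}$ rational linear equations in $m^{O(1)}$ unknowns, so Gaussian elimination gives a basis of $W$. By the last equation of (7), applying $\mathbf K_0$ in any one of the $2t$ indices leaves $\mathbf w_\Lambda$ unchanged. In particular, $\mathbf K\mathbf w_\Lambda=\mathbf w_\Lambda$.

Evaluation at the solution $\boldsymbol\chi^M$ respects $\mathcal S$. It gives $\mathbf w^*=(\boldsymbol\chi^M)^{\otimes2t}$, which has $m$ ones and satisfies $w^*(z,\dots,z)=\chi^M_z$. This proves (i).

The second equation of (7) implies $\Lambda(f\sum_z\chi_z)=m_0\Lambda(f)$ for $f\in P_{2t-1}$. Hence the entries of $\mathbf w_\Lambda$ have sum $m\Lambda(1)$. By the same identity, any $f\in P_t$ can be replaced by a homogeneous polynomial of degree $t$ without changing $\Lambda(ff')$ for $f'\in P_t$. So the rank of $\Lambda$ equals the rank of $\mathbf w_\Lambda$ viewed as a $\Gamma^t\times\Gamma^t$ matrix.

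Let $\mathbf w_\Lambda\ne\mathbf 0$ have sum zero. By Lemma 5(ii), this matrix has rank at least $2^{t-2}\ge k^2$. Its rows and columns are fixed by the $(\sqrt m,\eta)$-flat matrix $\mathbf K_0^{\otimes t}$. Lemma 2, applied to the columns, shows that at least $k\sqrt m$ rows are nonzero. Lemma 2 with $d=1$ shows that each of these rows has at least $\sqrt m$ nonzero entries. This proves (ii). □

**3.3. Proof of Theorem 1.** We first choose the constants. Put $x=\sqrt\delta\le500^{-1/2}$. For $\lambda=\delta(1+21x)$ we have $1+21x<1.94$, and hence

$$\frac\delta\lambda=1-\frac{21x}{1+21x}<1-10.82\,x,\qquad4\delta+\frac{15}2\sqrt{2\delta}<10.79\,x .$$

By continuity, we can fix a rational $\lambda\le\delta+21\delta^{3/2}$ and a prime $Q$ such that $\theta<1$ in (4) for $\eta=1/(Q-1)$.

Consider an instance with exactly one solution, where $k$ is large. Compute $W$, a basis matrix $\mathbf B$ of the subspace $V$ of its vectors with sum zero, and a vector $\mathbf w^0\in W$ with sum $m$. Then $\mathbf w^0-\mathbf w^*=\mathbf B\boldsymbol\xi^*$ for some $\boldsymbol\xi^*$. Draw a pooling matrix $\mathbf A$ and put

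$$\mathbf X=(\mathbf e_n,\mathbf A\mathbf B),\qquad\mathbf y=\mathbf A\mathbf w^0=\mathbf X\boldsymbol\beta^*+\mathbf A\mathbf w^*,\qquad\text{where }\boldsymbol\beta^*=(0,\boldsymbol\xi^*). \tag{8}$$

With fair random bits, $\mathbf A$ can be drawn to within total variation distance $o(1)$ in time $m^{O(1)}$. So $(\mathbf X,\mathbf y)$ is computed in time $m^{O(1)}$, without knowledge of $\mathbf w^*$.

Since $\ln n=O(\sqrt k\log k)$, we have $k\ge(3/\lambda)\ln n$. Proposition 2(ii) and Theorem 2 show that $\mathbf X\in\mathcal D(\delta)$ with probability $1-o(1)$.

The $i$th entry of $\mathbf A\mathbf w^*$ is nonzero only if the $i$th pool meets the $m$ coordinates on which $\mathbf w^*$ equals 1. These events are independent and have probability $1-e^{-\lambda}<\lambda$. So $\mathbf A\mathbf w^*$ has fewer than $\lambda n$ nonzero entries with probability $1-o(1)$.

When both conclusions hold, Lemma 1 gives $\tau(\mathbf X,\mathbf y)=\boldsymbol\beta^*$. We then recover $\mathbf w^*=\mathbf w^0-\mathbf B\boldsymbol\xi^*$, and with it the solution of the instance.

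Now let an arbitrary 3-CNF formula be given. Choose $\omega_1,\dots,\omega_k$ independently and uniformly in $\{1,\dots,2k\}$. By the isolation lemma [22], any fixed nonempty subset of $\{0,1\}^k$ has a unique minimizer of $\sum_i\omega_iu_i$ with probability at least $\frac12$. Run the above procedure for each $\omega_0\in\{0,\dots,2k^2\}$, abandoning a run if $\mathbf w^0$ does not exist or $\mathbf X$ lacks full rank. Accept only if some run produces an assignment that satisfies the formula.

An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $\frac12-o(1)$, which repetition amplifies.

Every input to $\tau$ has length $L$ with $\log L=\Theta(\sqrt k\log k)$, and the remaining work takes time $2^{O(\sqrt k\log k)}$. This proves (i). Part (ii) follows because $(\log L)^2/(\log\log L)^2=O(k)$. □

*Remark.* Scale equivariance can be replaced by a weak quantitative bound on the bias. Suppose that $\tau(\mathbf X,\mathbf y+\mathbf X\boldsymbol\beta)=\tau(\mathbf X,\mathbf y)+\boldsymbol\beta$. Suppose also that, for $\mathbf X\in\mathcal D(\delta)$, replacing fewer than $(\delta+21\delta^{3/2})n$ entries of $\mathbf 0$ moves the estimate by at most $2^{P}$, where $P$ is polynomial in the length of $\mathbf X$. For the data (8), the vector $(\tau(\mathbf X,c\mathbf y)-\tau(\mathbf X,\mathbf 0))/c$ is then within $2^P/c$ of $\boldsymbol\beta^*$. For a suitable $c$ of polynomial length, rounding recovers the 0–1 vector $\mathbf w^*$. Hence Theorem 1 holds for such estimators as well.

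**3.4. Related work.** Inequality (1) is the null space property of order $s$ for any matrix whose kernel is the column space of $\mathbf X$. It governs the decoding of real linear codes by linear programming [6]. Our reduction uses only the conclusion of Lemma 1, so Theorem 1 applies to decoders too. Under rETH and for $0<\delta\le1/500$, no polynomial-time decoder corrects $(\delta+21\delta^{3/2})n$ errors in every maximum distance separable real code in which linear programming corrects $\lfloor\delta n\rfloor$ errors.

Finding sparsest solutions of linear systems is NP-hard [23], and so is computing several particular high-breakdown estimators [3]. Hardt and Moitra [13] prove a limit for efficient robust subspace recovery under the small set expansion hypothesis. For codes over finite fields, Dumer, Micciancio, and Sudan [9] prove hardness of decoding beyond half the minimum distance, and Kudria and Luo [18] treat decoding within half the minimum distance. To our knowledge, none of these results covers instances on which ℓ₁-regression is promised to tolerate a fixed fraction of outliers, or compares the hard fraction with the promised one.

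Tillmann and Pfetsch [27] and Bhattiprolu [4] prove hardness of evaluating the null space constant and the distortion of a subspace, respectively. Those results concern the assessment of a design, as do the mixed-integer programs of [11], whereas ours concerns estimation. For Gaussian designs with $n/p\to\infty$, the breakdown point of ℓ₁-regression tends to $0.239\ldots$ [10, 17]. Theorem 1 says nothing about that particular family.

Several of our ingredients have antecedents. Hiding a witness among many sparse vectors of one coset is the method of locally dense codes [9]. Passing from the rank of a tensor to the size of its support is used in [2, 5]. Reductions of size about $2^{\sqrt k}$, which yield quasi-polynomial lower bounds, appear in [1]. The new step is Proposition 1, with its finite form in Theorem 2. It makes the $s$-stability linear in $n$ while keeping it within a factor $1+O(\sqrt\delta)$ of the number of planted outliers.

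## 4. Conclusion

Under rETH, the formula of Giloni and Padberg gives, to first order in $\delta$, the best breakdown point that an equivariant polynomial-time estimator can guarantee on $\mathcal D(\delta)$. Without a time limit, the guarantee on the same class tends to $\frac12$.

The result is a worst-case statement, and it requires $p$ to grow with $n$. Our bounds leave a gap of order $\delta^{3/2}$, and we do not know whether $\alpha_{\rm P}(\delta)=\delta$ for some $\delta>0$. We also leave open the behavior of $\alpha_{\rm P}$ for larger $\delta$, and whether rETH can be replaced by NP ≠ RP.

## REFERENCES

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, *AM with multiple Merlins*, in Proc. IEEE Conference on Computational Complexity, 2014.

[2] P. Austrin and S. Khot, *A simple deterministic reduction for the gap minimum distance of code problem*, IEEE Trans. Inform. Theory, 60 (2014), pp. 6636–6645.

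[3] T. Bernholt, *Robust Estimators Are Hard to Compute*, Technical report, Universität Dortmund, 2006.

[4] V. Bhattiprolu, *Inapproximability of L1→L2 subspace distortion*, arXiv:2611.22531, 2026.

[5] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, *Inapproximability of finding sparse vectors in codes, subspaces, and lattices*, in Proc. IEEE Symposium on Foundations of Computer Science, 2025.

[6] E. J. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inform. Theory, 51 (2005), pp. 4203–4215.

[7] L. H. Y. Chen, *Poisson approximation for dependent trials*, Ann. Probab., 3 (1975), pp. 534–545.

[8] D. L. Donoho and P. B. Stark, *Uncertainty principles and signal recovery*, SIAM J. Appl. Math., 49 (1989), pp. 906–931.

[9] I. Dumer, D. Micciancio, and M. Sudan, *Hardness of approximating the minimum distance of a linear code*, IEEE Trans. Inform. Theory, 49 (2003), pp. 22–37.

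[10] C. Dwork, F. McSherry, and K. Talwar, *The price of privacy and the limits of LP decoding*, in Proc. ACM Symposium on Theory of Computing, 2007, pp. 85–94.

[11] A. Giloni and M. Padberg, *The finite sample breakdown point of ℓ₁-regression*, SIAM J. Optim., 14 (2004), pp. 1028–1042.

[12] V. Guruswami, X. Ren, and S. Tang, *Strong inapproximability for a promise rank problem*, preprint, 2026.

[13] M. Hardt and A. Moitra, *Algorithms and hardness for robust subspace recovery*, in Proc. Conference on Learning Theory, 2013.

[14] X. He, J. Jurečková, R. Koenker, and S. Portnoy, *Tail behavior of regression estimators and their breakdown points*, Econometrica, 58 (1990), pp. 1195–1214.

[15] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci., 62 (2001), pp. 367–375.

[16] W. B. Johnson and G. Schechtman, *Sums of independent random variables in rearrangement invariant function spaces*, Ann. Probab., 17 (1989), pp. 789–808.

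[17] S. Karmalkar and E. Price, *Compressed sensing with adversarial sparse noise via L1 regression*, arXiv:1809.08055, 2018.

[18] S. Kudria and J. Luo, *Hardness of unique shortest vectors and bounded distance decoding*, arXiv:2611.09497, 2026.

[19] M. Laurent, *Semidefinite representations for finite varieties*, Math. Program., 109 (2007), pp. 1–26.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer-Verlag, Berlin, 1991.

[21] I. Mizera and C. H. Müller, *Breakdown points and variation exponents of robust M-estimators in linear models*, Ann. Statist., 27 (1999), pp. 1164–1177.

[22] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[23] B. K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput., 24 (1995), pp. 227–234.

[24] R. Rado, *A theorem on independence relations*, Quart. J. Math. Oxford, 13 (1942), pp. 83–89.

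[25] P. J. Rousseeuw and A. M. Leroy, *Robust Regression and Outlier Detection*, Wiley, New York, 1987.

[26] J. T. Schwartz, *Fast probabilistic algorithms for verification of polynomial identities*, J. ACM, 27 (1980), pp. 701–717.

[27] A. M. Tillmann and M. E. Pfetsch, *The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing*, IEEE Trans. Inform. Theory, 60 (2014), pp. 1248–1259.
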